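\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\Ql}{\mathcal{Q}}
\newcommand{\rms}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Semi-supervised learning on graph streams:\\ the optimal tradeoff between passes, space and precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

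When labels are scarce and similarities between examples are cheap, a learner can arrange the examples in a graph and let the few known labels spread along its edges. The standard form of this \emph{semi-supervised learning} (SSL) method is the \emph{harmonic function solution} \citep[HFS,][]{zhu03,belkin04}, which solves a linear system in the graph Laplacian. A similarity graph on $n$ nodes may have order $n^2$ edges, too many to store. \citet{calandriello26} therefore read the edges as a stream, keep only a spectral sparsifier \citep{kelner13}, and solve the system on the sparsifier. This gives precision $\varepsilon$ with about $n/\varepsilon^2$ space.

If the stream can be read $p$ times, a coarser sparsifier can serve as a preconditioner, as in the streaming solver of \citet{liu23}, and the space falls to about $n/\varepsilon^{2/p}$. Yet a sparsifier is good for every labeling, while the learner has a single labeling and knows it from the start. Each pass could also be adapted to everything learned in the earlier ones. One might thus hope for a much better use of the memory, such as a number of correct digits that doubles with each pass.

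In this paper we show that no such algorithm exists. Up to factors polynomial in $p$ and $\log n$, computing HFS, or solving a Laplacian system, to relative error $\varepsilon$ in the energy norm with $p$ passes takes
\[
\min\{\,n/\varepsilon^{2/p},\ n^2\,\}\quad\text{bits of memory.}
\]
The lower bound holds for arbitrary randomized algorithms, on unweighted graphs and without edge deletions. In particular, with $n\polylog(n)$ space the optimal number of passes is $\Theta(\log(1/\varepsilon)/\log\log n)$, down to quasi-polynomially small $\varepsilon$. With the same space, finding the exact class of one node, or one exact effective resistance, takes $n^{\Omega(1)}$ passes.

To our knowledge, this tradeoff was not known for any $p\ge2$. Lower bounds for sparsifiers \citep{andoni16,carlson19,chen26} concern a single summary that must answer all queries. Bounds on the number of rounds in distributed optimization \citep{arjevani15} restrict the operations of the algorithm. Unrestricted multi-pass bounds are known for reachability and distances \citep{guruswami16,chen21}. These bear on solvers, since a very accurate solution reveals distances, but they stop at about $\log n/\log\log n$ passes and do not determine the exponent of $\varepsilon$. Polynomial pass bounds are known for some other graph problems \citep{assadi19}.

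Our proof turns label propagation into pointer chasing, where a pointer is a real vector and a step is a multiplication by a random matrix. As in \citet{nisan93}, we reveal one pointer per round. The new ingredient is the measure of progress. We track the mass of the large eigenvalues in the conditional second moment of the next pointer, and show that it grows only additively from one pass to the next. We also use the double cover of \citet{gremban96} to encode signs in a graph, and Talagrand's inequality to control conditioned inputs, as \citet{sherstov12} did for the gap Hamming problem.

\section{SSL with Several Passes}

\textbf{Notation.}
Let $\Gg$ be a connected undirected graph on $n\ge 2$ nodes with Laplacian $L$, and let $\|x\|_L^2=x^\T Lx$ be the energy of $x\in\R^n$. The nodes in a set $\Sl$ carry labels $y$, and we extend $y$ by zero to the other nodes. With $\chi_i$ the indicator vector of node $i$, the effective resistance is $R(i,j)=(\chi_i-\chi_j)^\T L^+(\chi_i-\chi_j)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a random vector or scalar $X$ we set $\rms{X}=(\E\|X\|^2)^{1/2}$.

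\textbf{HFS and Laplacian systems.}
Both problems are instances of
\begin{equation}\label{eq:problem}
f=\argmin\{\,x^\T Lx-2b^\T x\ :\ x=y\text{ on }\Sl\,\}.
\end{equation}
HFS is the case $b=0$. For labels in $\{\pm1\}$, the class of node $i$ is the sign of $f(i)$, and its margin is $|f(i)|$. A Laplacian system $Lf=b$ is the case $\Sl=\emptyset$, $b\perp\mathbf 1$. The regularized HFS $(\gamma|\Sl|L+I_\Sl)^{-1}y$, where $I_\Sl$ is the diagonal indicator of $\Sl$, and its mean-zero version, stable-HFS \citep{belkin04}, will be positive multiples of $f$ on all our hard instances.

\textbf{Refined-HFS.}
We first recall the method whose optimality we prove.

\begin{definition}
A weighted graph $\Hg$ is a $1\pm\delta$ spectral sparsifier of $\Gg$ if $(1-\delta)L\preceq L_\Hg\preceq(1+\delta)L$.
\end{definition}

With high probability, a sparsifier can be built in one pass with $O(n\delta^{-2}\polylog n)$ bits \citep{kelner13,kyng17}. For unweighted graphs this remains true when the stream contains deletions \citep{kapralov17}. Alg.~\ref{alg:refine} solves \eqref{eq:problem} on the sparsifier and uses each later pass to correct the result.

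\begin{algorithm}[t]
\caption{Refined-HFS}\label{alg:refine}
\begin{algorithmic}
\REQUIRE $\Sl$, $y$, $b$, parameters $p$ and $\delta$, a stream of edges
\STATE In pass $1$, build a $1\pm\delta$ sparsifier $\Hg$. Set $f_0=0$ and $r_0=b$
\FOR{$t=1,\dots,p$}
\STATE $f_t=\argmin\{\|x-f_{t-1}\|_{L_\Hg}^2-2r_{t-1}^\T x\ :\ x=y\text{ on }\Sl\}$
\STATE If $t<p$, compute $r_t=b-Lf_t$ in pass $t+1$
\ENDFOR
\RETURN $f_p$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[standard]\label{prop:upper}
Let the weights, $y$ and $b$ be polynomially bounded integers, and let $1\le\Delta\le n$. With $\delta=\Delta^{-1/2}/4$, Alg.~\ref{alg:refine} uses $O(pn\Delta\polylog n)$ bits, and with high probability $\|f_p-f\|_L\le\Delta^{-p/2}\|f\|_L$. The same resources give one effective resistance to relative error $\Delta^{-(p-1/2)}$.
\end{proposition}

\begin{proof}
Let $e_t=f_t-f$. The optimality conditions give $z^\T L_\Hg e_t=z^\T(L_\Hg-L)e_{t-1}$ for every $z$ that vanishes on $\Sl$. Taking $z=e_t$ yields $\|e_t\|_L\le\frac{\delta}{1-\delta}\|e_{t-1}\|_L\le\frac13\Delta^{-1/2}\|e_{t-1}\|_L$.

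For a resistance, take $\Sl=\emptyset$, $b=\chi_i-\chi_j$, $x=f_{p-1}$ and $r=r_{p-1}$. Then $R(i,j)=\|f\|_L^2=b^\T x+x^\T r+r^\T L^+r$. Replacing $L^+$ by $L_\Hg^+$ changes the last term by at most $\frac{\delta}{1-\delta}\|e_{p-1}\|_L^2$.

The nonzero eigenvalues of all the systems lie in $n^{\pm O(1)}$. With $O(p\log n)$ bits per number, the spare factor $1/3$ therefore absorbs the rounding errors.
\end{proof}

\section{Theoretical Analysis}

We compare Alg.~\ref{alg:refine} with every algorithm that has the same number of passes.

\begin{definition}
A $(p,M)$-algorithm knows the nodes, $\Sl$, $y$, $b$ and any query nodes in advance. It reads the edges $p$ times in a fixed order, keeps at most $M$ bits between consecutive edges, and computes its output from its final state. Its running time and its randomness are unlimited.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $p\ge1$ and $n\log n\le M\le n^2/(Cp^7)$, and set
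\[
\Delta=Cp^6M/n .
\]
For each task below and every $(p,M)$-algorithm, there is a stream of a connected, simple, unweighted graph on $n$ nodes on which the algorithm fails as stated. The HFS instances have at most $\Delta$ labels, all in $\{\pm1\}$.
\begin{enumerate}
\item[(i)] \emph{The solution.} With probability at least $9/10$, the output $\tilde f$ satisfies $\|\tilde f-f\|_L>\Delta^{-p/2}\|f\|_L$. This holds both for HFS and for Laplacian systems with $b\in\{0,\pm1\}^n$.
\item[(ii)] \emph{All classes.} In expectation, at least $n/C$ nodes of margin at least $\Delta^{-p/2}$ receive the wrong class.
\item[(iii)] \emph{One class.} The query node has margin at least $n^{-1/2}\Delta^{-(p-1/2)}$, and it receives the wrong class with probability greater than $1/3$.
\item[(iv)] \emph{One resistance.} With probability greater than $1/3$, the relative error exceeds $n^{-5/2}\Delta^{-(p-1/2)}$.
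\end{enumerate}
\end{theorem}

Part (i) has the same exponent as Prop.~\ref{prop:upper}. If $M^*$ is the least memory that achieves error $\varepsilon$ in $p$ passes with probability $2/3$, then
\[
\frac{n\,\varepsilon^{-2/p}}{Cp^6}\le M^*\le O\big(p\,n\,\varepsilon^{-2/p}\polylog n\big)
\qquad\text{whenever}\quad Cp^6\log n\le\varepsilon^{-2/p}\le n/p .
\]
For smaller $\varepsilon$ we get $M^*\ge n^2/(Cp^7)$, so that for constant $p$ one may as well store the adjacency matrix.

Now let $M=n\polylog(n)$. If $p\le\polylog(n)$, then $\Delta=\polylog(n)$. Hence $\Theta(\log(1/\varepsilon)/\log\log n)$ passes are necessary and sufficient for $2^{-\polylog(n)}\le\varepsilon\le1/\log n$. The theorem applies up to $p=n^{1/7}/\polylog(n)$, so exact classes and exact resistances need at least that many passes. Part (ii) shows that the error changes a constant fraction of the predictions. Part (iv) matches Prop.~\ref{prop:upper} in the exponent $p-1/2$, with a loss in precision that is a fixed power of $n$.

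\begin{proof}
Set $\theta=10^{-3}$ and $\omega=\theta^2/25$. Step 7 runs an absolute number $c_0\ge 2$ of copies of the algorithm, so we allow $c_0M$ bits of memory throughout. We take $C_0$ large in terms of these constants, and then $C$ large in terms of $C_0$. Let
\[
N=\lfloor n/(16p)\rfloor,\qquad d=\lceil C_0p^6M/n\rceil,\qquad \eta=\theta/(12p).
\]
The assumptions on $M$ give
\begin{equation}\label{eq:params}
C_0p^6\log n\le d\le N,\qquad Nd\ge C_0p^5M/32,\qquad \Delta\ge16d/\theta^2 .
\end{equation}

\medskip\noindent
\textbf{Step 1 (the hard graphs).}
We use a \emph{short} graph of depth $k=p$ for (i) and (ii), and a \emph{long} graph of depth $k=2p-1$ for (iii) and (iv). Let $A_1,\dots,A_k$ be $N\times N$ matrices whose entries are $+1$ or $-1$ with probability $d/(2N)$ each, and $0$ otherwise. Let $\xi,\xi'$ be uniform in $\{\pm1\}^N$. All these entries are independent. The graph has the following parts.
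\begin{itemize}
\item Layer $j\in\{0,\dots,k\}$ consists of the nodes $(j,i,s)$ with $i\in[N]$ and $s\in\{\pm1\}$. An entry $A_j(i,i')=a\ne0$ joins $(j-1,i',s)$ to $(j,i,as)$ for both values of $s$.
\item For each $s$, a set $\Sl_s$ of $d$ nodes has label $s$. Each of them is joined to $(0,i,s\xi_i)$ for all $i$.
\item In the long graph only, there is a set $\Ql_s$ of $d$ unlabeled nodes for each $s$. Each of them is joined to $(k,i,s\xi'_i)$ for all $i$. The query node $q$ is a fixed node of $\Ql_{+}$.
\item One or two hubs, according to the parity of $n$, are joined to all labeled nodes.
\item The remaining nodes, at least $n/2-2$ of them, are leaves attached to layer $k$ as evenly as possible, with equally many on $(k,i,+)$ and $(k,i,-)$. Each node of layer $k$ gets at least $n/(8N)$ leaves.
\end{itemize}

Let $\Omega_0$ be the event that every row and column of every $A_j$ has between $(1-\eta)d$ and $(1+\eta)d$ nonzero entries. Let $\Omega_j$ be the event that, in addition, $\|A_1\|,\dots,\|A_j\|\le\eta d$. Write $\Omega=\Omega_k$. The matrix Bernstein inequality \citep[Thm.~1.6]{tropp12} gives $\Prob(\|A_j\|\ge t)\le2N\exp(-t^2/(2d+2t/3))$. Together with the Chernoff bound and \eqref{eq:params}, this yields
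\[
\Prob(\Omega^c)\le6kNe^{-\eta^2d/3}\le10^{-4}.
\]

On $\Omega$ the graph is connected. Let $f$ be its HFS. The map $s\mapsto-s$ extends to an automorphism, and $f$ is odd under it. The nodes of $\Sl_+$ all have the same neighbors. It follows that
\begin{equation}\label{eq:Lf}
f\perp\mathbf 1,\qquad Lf=\alpha y\quad\text{for some }0<\alpha\le2(N+2)\le n .
\end{equation}
Thus $L^+y=f/\alpha$, and regularized HFS and stable-HFS both equal $f/(1+\gamma|\Sl|\alpha)$.

Put $B_j=A_j/\sqrt d$, and let $\nu$ be the law of $B_j$, which is also the law of $B_j^\T$. For a fixed vector $v$,
\begin{equation}\label{eq:iso}
\E_{B\sim\nu}[Bvv^\T B^\T]=(\|v\|^2/N)\,I .
\end{equation}
Define the \emph{pointers} $v_0=\xi/\sqrt N$ and $v_j=B_jv_{j-1}$. They satisfy
\begin{equation}\label{eq:moments}
\E\|v_j\|^2=1,\qquad \E\|v_j\|^4\le1+12j/N\le2,\qquad N\,\E\|v_j\|_4^4\le12 .
\end{equation}
The first claim is \eqref{eq:iso}. For the others, let $g_j=\E\|v_j\|^4$ and $h_j=N\E\|v_j\|_4^4$, so that $g_0=h_0=1$. Given $v_{j-1}$, the coordinates of $v_j$ are independent, with fourth moment at most $3\|v_{j-1}\|^4/N^2+\|v_{j-1}\|_4^4/(dN)$. Hence $h_j\le3g_{j-1}+h_{j-1}/d$ and $g_j\le g_{j-1}+h_j/N$, and induction gives \eqref{eq:moments}.

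\medskip\noindent
\textbf{Step 2 (HFS follows the pointers).}
Let $x_j(i)=f(j,i,+)$. A leaf takes the value of its neighbor and affects nothing else, so we ignore the leaves in this step. Let $D_j$ be the diagonal matrix of the degrees of the nodes $(j,i,+)$. On $\Omega_0$ we have $\|D_j-d_jI\|\le\eta d_j$, where $d_j=2d$, except that $d_k=d$ in the short graph.

Let $K$ be the symmetric block tridiagonal matrix with diagonal blocks $D_j$ and with $-A_j$ in position $(j,j-1)$. Since $f$ is odd, harmonicity on the layers reads
\begin{equation}\label{eq:K}
K(x_0,\dots,x_k)=(d\xi,0,\dots,0)+\tau\,(0,\dots,0,d\xi'),
\end{equation}
where $\tau=0$ in the short graph and $\tau=f(q)$ in the long one.

We eliminate the layers in increasing order. Set $T_0=D_0$, $T_j=D_j-A_jT_{j-1}^{-1}A_j^\T$ and $W_j=d_jT_j^{-1}$. On $\Omega_j$, induction gives $\|A_jT_{j-1}^{-1}A_j^\T\|\le2\eta^2d$, hence $\|T_j-d_jI\|\le2\eta d_j$ and $\|W_j-I\|\le3\eta$. The last block of $K^{-1}(d\xi,0,\dots,0)$ equals $\kappa\sqrt N\,\tilde v_k$, where
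\[
\tilde v_0=W_0v_0,\qquad \tilde v_j=W_jB_j\tilde v_{j-1},\qquad \kappa=\frac{d^{1+k/2}}{d_0\cdots d_k}\ge\tfrac12(4d)^{-k/2}.
\]
By \eqref{eq:params},
\begin{equation}\label{eq:kappa}
\Delta^{-k/2}\le\theta\kappa .
\end{equation}

Next we compare $\tilde v_j$ with $v_j$, using
\[
\tilde v_j-v_j=W_jB_j(\tilde v_{j-1}-v_{j-1})+(W_j-I)v_j .
\]
The vector $z=(\tilde v_{j-1}-v_{j-1})1_{\Omega_{j-1}}$ depends on $A_j$ only through its support. Averaging over the signs of $A_j$ and using the column counts gives $\rms{B_jz}^2\le(1+\eta)\rms{z}^2$. So the errors $\epsilon_j=\rms{(\tilde v_j-v_j)1_{\Omega_j}}$ satisfy $\epsilon_0\le3\eta$ and $\epsilon_j\le e^{4\eta}\epsilon_{j-1}+3\eta$. As $k+1\le2p$,
\begin{equation}\label{eq:close}
\rms{(\tilde v_k-v_k)1_\Omega}\le12\eta p=\theta .
\end{equation}

In the short graph, \eqref{eq:K} now gives
\begin{equation}\label{eq:short}
x_p=\kappa\sqrt N\,\tilde v_p .
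\end{equation}
In the long graph, harmonicity at $q$ gives $N\tau=\langle\xi',x_k\rangle=\kappa\sqrt N\langle\xi',\tilde v_k\rangle+\tau d\,\xi'^\T(K^{-1})_{kk}\xi'$. On $\Omega$ we have $K\succeq(2-4\eta)dI\succeq\frac32dI$, so the coefficient of $\tau$ on the right lies in $[0,2N/3]$. Therefore
\begin{equation}\label{eq:long}
f(q)=c\,\kappa N^{-1/2}\langle\xi',\tilde v_k\rangle\quad\text{for some }c\in[1,3].
\end{equation}

\medskip\noindent
\textbf{Step 3 (from passes to a protocol).}
Player $j\in\{1,\dots,k\}$ holds $A_j$ and player $0$ holds $\xi$. In the long graph, player $2p$ holds $\xi'$. The stream lists the fixed edges first, and then the edges of the players in the order
\[
p,\ p-1,\ \dots,\ 0,\qquad\text{followed in the long graph by}\qquad p+1,\ \dots,\ 2p .
\]
Fix the random string of the algorithm. The players simulate it, and each writes the memory state on a shared board at the end of its turn.

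We add some free messages. For $0\le j<p$, player $j$ writes $v_j$ at the \emph{start} of its turn in pass $j+1$. It can do so because $v_{j-1}$ was written in pass $j$. In the long graph, define also $w_0=\xi'/\sqrt N$ and $w_j=B_{2p-j}^\T w_{j-1}$. For $0\le j<p$, player $2p-j$ writes $w_j$ at the start of its turn in pass $j+1$.

For $j<p$, let $\Pi_j$ be the board just before $v_j$ is written. Let $\Pi_p$ be the final board, which determines the output. Each message is a function of the board and of the writer's input. So the inputs remain independent given any prefix of the board, and the conditional law of an input changes only when its owner writes. Let $\mu_j$ be the law of $B_j$ given $\Pi_{j-1}$. For $1\le j\le p$ we obtain three facts.
\begin{enumerate}
\item[(F1)] Given $\Pi_{j-1}$, the matrix $B_j$ and the pointer $v_{j-1}$ are independent.
\item[(F2)] The law of $B_j$ given $\Pi_j$ is still $\mu_j$, because player $j$ writes nothing between $\Pi_{j-1}$ and $\Pi_j$.
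\item[(F3)] $\E\KL(\mu_j\|\nu)\le c_0pM$. Indeed, the left side is the mutual information between $B_j$ and $\Pi_{j-1}$. In the chain rule, the messages of the other players contribute zero, and player $j$ has so far written only $j$ memory states.
\end{enumerate}
The same facts hold for the pointers $w_j$ with $1\le j<p$, using the boards just before they are written.

\medskip\noindent
\textbf{Step 4 (concentration under conditioning).}
Let $\mu$ be any law on matrices, and let $F$ be a seminorm with $F(B)\le\Lambda\|B\|_F$. We claim that
\begin{align}
\big|(\E_\mu F^2)^{1/2}-(\E_\nu F^2)^{1/2}\big|&\le12\Lambda\sqrt{(\KL(\mu\|\nu)+2)/d},\label{eq:conc}\\
\|\E_\mu B\|_F^2&\le2\KL(\mu\|\nu)/d .\label{eq:mean}
\end{align}
Both follow from the variational inequality $\E_\mu Y\le\KL(\mu\|\nu)+\ln\E_\nu e^Y$.

A convex $1$-Lipschitz function of independent variables in $[-1,1]$ is at distance at least $t$ from its median with probability at most $4e^{-t^2/16}$ \citep[Thm.~6.6]{talagrand96}. Let $m$ be a median of $F$ under $\nu$, and let $Y=d(F-m)^2/(32\Lambda^2)$. Then $\nu(Y\ge t)\le4e^{-2t}$, so $\E_\nu e^Y\le5$. Thus both $\E_\mu(F-m)^2$ and $\E_\nu(F-m)^2$ are at most $32\Lambda^2(\KL(\mu\|\nu)+2)/d$, and the triangle inequality gives \eqref{eq:conc}.

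For \eqref{eq:mean}, take $Y=d\langle\E_\mu B,B\rangle$. Hoeffding's lemma gives $\ln\E_\nu e^Y\le d\|\E_\mu B\|_F^2/2$, as required.

\medskip\noindent
\textbf{Step 5 (the next pointer stays spread out).}
Set
\[
\lambda=(p/\omega)^2,\qquad \rho=12\sqrt{\lambda(c_0pM+2)/(Nd)} .
\]
By \eqref{eq:params}, $\rho\le\omega^2/p$ and $\lambda/N\le\omega^2$. Let $\Sigma_j=\E[v_jv_j^\T\mid\Pi_j]$, and let $P_j$ be the projection onto its eigenvectors with eigenvalue greater than $\lambda/N$. We show that
\begin{equation}\label{eq:spread}
\beta_j:=\rms{P_jv_j}\le4\omega\qquad(0\le j\le p).
\end{equation}
The board $\Pi_0$ is independent of $\xi$, so $\Sigma_0=I/N$ and $\beta_0=0$.

Fix $j\ge1$ and abbreviate $\Pi=\Pi_{j-1}$, $v=v_{j-1}$, $P=P_{j-1}$ and $B=B_j$. Let $u=v-Pv$ and $U=\E[uu^\T\mid\Pi]$. Since $P$ is a spectral projection of $\Sigma_{j-1}$,
\begin{equation}\label{eq:split}
U\preceq(\lambda/N)I,\qquad \E[(Pv)u^\T\mid\Pi]=0 .
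\end{equation}
We bound the two terms in $\beta_j\le\rms{BPv}+\rms{P_jBu}$.

\emph{The first term.} Bounding it through $\|B\|$ would lose a constant factor in each pass. We show instead that $Bu$ keeps its mass, which leaves little for $BPv$. Condition on $\Pi$ and apply \eqref{eq:conc} to $F(B)=\|BU^{1/2}\|_F$, with $\Lambda=\sqrt{\lambda/N}$. By (F1), $\E_{\mu_j}F^2=\E[\|Bu\|^2\mid\Pi]$. By \eqref{eq:iso}, $\E_\nu F^2=\tr U$. Taking the root mean square over $\Pi$ and using (F3) gives $\rms{Bu}\ge\rms{u}-\rho$. As $\rms{u}^2=1-\beta_{j-1}^2\le 1$, we get
\[
\rms{Bu}^2\ge1-\beta_{j-1}^2-2\rho .
\]
By (F1) and \eqref{eq:split}, $\E\langle BPv,Bu\rangle=0$. Also $\rms{Bv}=1$, whatever the protocol does. Hence
\[
\rms{BPv}^2=1-\rms{Bu}^2\le\beta_{j-1}^2+2\rho .
\]

\emph{The second term.} By (F2), $\Sigma_j=\E_{B\sim\mu_j}[Bvv^\T B^\T]$, so $P_j$ is a function of $\Pi$ and $v$ alone. Condition on $\Pi$, and for a deterministic matrix $B'$ define
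\[
F(B')=\big(\E[\|P_jB'u\|^2\mid\Pi]\big)^{1/2}.
\]
This seminorm is at most $\|B'U^{1/2}\|_F\le\sqrt{\lambda/N}\|B'\|_F$. By (F1), $\E_{\mu_j}F^2=\E[\|P_jBu\|^2\mid\Pi]$. By \eqref{eq:iso}, $\E_\nu F^2=\E[\rank(P_j)\|u\|^2/N\mid\Pi]$. Now $\rank(P_j)\le N\tr(\Sigma_j)/\lambda$, and $v$ is determined by $\Pi_j$. So the average of $\E_\nu F^2$ over $\Pi$ is at most
\[
\E[\tr(\Sigma_j)\|v\|^2]/\lambda=\E[\|v_j\|^2\|v\|^2]/\lambda=\E\|v\|^4/\lambda\le2/\lambda .
\]
Thus \eqref{eq:conc} and (F3) give $\rms{P_jBu}\le\sqrt{2/\lambda}+\rho$.

Combining the two terms,
\[
\beta_j\le\sqrt{\beta_{j-1}^2+2\rho}+\sqrt{2/\lambda}+\rho .
\]
By induction, $\beta_j\le\sqrt{2j\rho}+j(\sqrt{2/\lambda}+\rho)\le4\omega$, which is \eqref{eq:spread}. The same argument applies to $w_j$ for $j<p$.

Finally, $\|\Sigma_p\|\le\tr(P_p\Sigma_p)+\lambda/N$. Therefore every unit vector $\sigma$ determined by $\Pi_p$ satisfies
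\begin{equation}\label{eq:direction}
\rms{\langle\sigma,v_p\rangle}^2\le\beta_p^2+\lambda/N\le17\omega^2\le\theta^2 .
\end{equation}

\medskip\noindent
\textbf{Step 6 (a single number).}
In the long graph, write $v=v_{p-1}$, $w=w_{p-1}$, $B=B_p$ and
\[
Z=\langle\xi',v_k\rangle=\sqrt N\,w^\T Bv .
\]
We have $\E Z^2=1$ and $\E Z^4\le3\E\|v_k\|^4\le6$. We show that every sign $\zeta\in\{\pm1\}$ determined by $\Pi_p$ satisfies
\begin{equation}\label{eq:sign}
|\E[\zeta Z]|\le\theta .
\end{equation}

Condition on $\Pi=\Pi_{p-1}$, the board just after the last turn of player $p$. Then $B$, $v$ and $w$ are independent. The conditional law of $w$ does not change between $\Pi$ and the moment $w$ is written, because its owner is silent. So the decompositions $v=Pv+u$ and $w=P'w+u'$ of Step 5 both use projections determined by $\Pi$. Both satisfy \eqref{eq:split}, with matrices $U$ and $U'$, and $\rms{Pv},\rms{P'w}\le4\omega$.

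Let $Z_0=\sqrt N\,u'^\T Bu$. By \eqref{eq:split} and independence, $\E[Z_0(Z-Z_0)]=0$. Consider the seminorm
\[
F(B)=\sqrt N\,\|U'^{1/2}BU^{1/2}\|_F\le(\lambda/\sqrt N)\|B\|_F .
\]
It has $\E_{\mu_p}F^2=\E[Z_0^2\mid\Pi]$ and $\E_\nu F^2=\tr U\tr U'=\E[\|u\|^2\|u'\|^2\mid\Pi]$. By \eqref{eq:conc} and (F3),
\[
\rms{Z_0}\ge\big(\E\|u\|^2\|u'\|^2\big)^{1/2}-\rho\sqrt\lambda,\qquad\text{where }\rho\sqrt\lambda\le\omega .
\]
The vectors $v$ and $w$ are also independent unconditionally. So $\E\|v\|^2\|w\|^2=1$, and Cauchy--Schwarz gives
\[
\E\|Pv\|^2\|w\|^2\le\rms{Pv}\big(\E\|v\|^2\|w\|^4\big)^{1/2}\le4\sqrt2\,\omega .
\]
The same bound holds with $v$ and $w$ exchanged. Hence $1\ge\E\|u\|^2\|u'\|^2\ge1-12\omega$, and
\[
\rms{Z-Z_0}^2=1-\rms{Z_0}^2\le14\omega .
\]

The final board determines $u$ and $u'$, and by (F2) the mean of $B$ given that board is $\bar B=\E_{\mu_p}B$. By \eqref{eq:mean} and (F3),
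\[
|\E[\zeta Z_0]|\le\rms{\sqrt N\,u'^\T\bar Bu}=\rms{F(\bar B)}\le\rho\sqrt\lambda\le\omega .
\]
Thus $|\E[\zeta Z]|\le\sqrt{14\omega}+\omega\le5\sqrt\omega=\theta$, which is \eqref{eq:sign}.

\medskip\noindent
\textbf{Step 7 (the errors of the algorithm).}
The bounds below hold for every random string. Averaging over the string then gives a fixed graph in $\Omega$ on which the randomized algorithm fails.

\emph{Part (i).} For $g\in\R^n$, let $\hat g_j(i)=(g(j,i,+)-g(j,i,-))/2$. The two edges of an entry $A_p(i,i')=a$ have total energy at least $2(a\hat g_p(i)-\hat g_{p-1}(i'))^2$. Summing over the entries, on $\Omega$ we get
\[
\|g\|_L^2\ge2(1-2\eta)d\,(\|\hat g_p\|^2+\|\hat g_{p-1}\|^2)\ge d\|\hat g_p\|^2 .
\]
Also $\|f\|_L^2\le\|y\|_L^2\le4Nd$.

Let $g=\tilde f$ be the output, and let $\sigma$ be a unit vector whose span contains $\hat g_p$. Suppose that $\Omega$ holds and $\|g-f\|_L\le\Delta^{-p/2}\|f\|_L$. By \eqref{eq:kappa}, $\|\hat g_p-x_p\|\le2\theta\kappa\sqrt N$. By \eqref{eq:short}, $\tilde v_p$ is then within $2\theta$ of the span of $\sigma$, so
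\[
\|v_p\|\le|\langle\sigma,v_p\rangle|+\|\tilde v_p-v_p\|+2\theta .
\]
By \eqref{eq:direction} and \eqref{eq:close}, each of the first two terms exceeds $1/5$ on $\Omega$ with probability at most $25\theta^2$. By \eqref{eq:moments}, $\|v_p\|^2$ has mean $1$ and variance at most $12p/N\le\theta$, so $\Prob(\|v_p\|<1/2)\le2\theta$. Hence the algorithm succeeds on $\Omega$ with probability less than $1/100$. For the system with $b=y$, apply the same argument to $\alpha\tilde f$. By \eqref{eq:Lf} this has the same relative error, and it gives the same $\sigma$.

\emph{A bound on sign errors.} Suppose that random variables $X$, $\tilde X$ and a sign $\zeta$ satisfy $\E X^2=1$, $\E X^4\le12$, $\E[\zeta X]\le\theta$ and $\rms{(\tilde X-X)1_\Omega}\le\theta$. H\"older's inequality gives $\E|X|\ge1/4$, so the negative part of $\zeta X$ has mean at least $1/9$. By Cauchy--Schwarz, $\Prob(\zeta X\le-1/18)\ge1/324$. Therefore
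\begin{equation}\label{eq:wrong}
\Prob\big(\Omega\text{ and }\zeta\tilde X\le-1/36\big)\ge\tfrac1{324}-(36\theta)^2-10^{-4}>10^{-3}.
\end{equation}

\emph{Part (ii).} Fix $t\le\lceil n/(8N)\rceil$ and draw $i$ uniformly from $[N]$. Let $\zeta$ be the class given to the $t$-th leaf of $(p,i,+)$, and put $X=\sqrt N\,v_p(i)$ and $\tilde X=\sqrt N\,\tilde v_p(i)$. The hypotheses of \eqref{eq:wrong} follow from \eqref{eq:moments}, \eqref{eq:close} and \eqref{eq:direction}, where $\sigma$ is the vector of the $N$ predicted classes divided by $\sqrt N$. The HFS value of the leaf is $\kappa\tilde X$, and $\kappa/36\ge\Delta^{-p/2}$. Summing over $t$ gives at least $n/8000$ expected errors with the required margin.

\emph{Part (iii).} Let $\zeta$ be the class given to $q$. Apply \eqref{eq:wrong} with $X=Z$ and $\tilde X=\langle\xi',\tilde v_k\rangle$. Its hypotheses follow from \eqref{eq:sign} and \eqref{eq:close}, since $\xi'$ is independent of $(\tilde v_k-v_k)1_\Omega$. By \eqref{eq:long} and \eqref{eq:kappa}, with probability greater than $10^{-3}$ the class is wrong and the margin is at least
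\[
\varepsilon_0=n^{-1/2}\Delta^{-(p-1/2)} .
\]
If an algorithm erred with probability at most $1/3$ on every such instance, a majority vote over a constant number of parallel copies would err with probability less than $10^{-3}$. This is a contradiction.

\emph{Part (iv).} Fix $s_+\in\Sl_+$ and $s_-\in\Sl_-$. The symmetries of the graph and \eqref{eq:Lf} give
\[
R(q,s_-)-R(q,s_+)=\frac2d\,(L^+y)(q)=\frac{2f(q)}{\alpha d}.
\]
Each resistance is at most the graph distance, which is at most $k+4\le5p$. If $|f(q)|\ge\varepsilon_0$, the difference has absolute value at least $2\varepsilon_0/(nd)\ge32p\,\varepsilon_0/n^2$. Two estimates of relative error $\varepsilon_0/n^2$ therefore determine the class of $q$. Taking medians over a constant number of parallel copies gives the same contradiction as in (iii).
\end{proof}

\section{Conclusions and Future Work}

We determined the memory needed to compute HFS, or to solve a Laplacian system, with a given number of passes and a given precision, up to factors polynomial in $p$ and $\log n$. With $n\Delta$ bits, each pass can reduce the error by about $\sqrt\Delta$ and no more. Sparsifying once and then refining attains this rate. Since the lower bound uses only insertions and the upper bound tolerates deletions, the two stream models have the same tradeoff on unweighted graphs.

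Three questions remain open. We did not optimize the factor $p^6$, and the number of passes needed for exact classes in $n\polylog(n)$ space may be far above $n^{1/7}$. For one effective resistance, our bounds differ by a fixed power of $n$ in the precision, which matters when $p$ is small. Finally, the hard stream presents the layers in the order opposite to the flow of the labels, and we do not know whether a random order of the edges changes the exponent.

\end{document}
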